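# The Limits of Passive Template-Based Whole-Body Control under Sustained Pushes

Claude

*Autonomous unpublished manuscript*

**Abstract—** Whole-body controllers for legged robots are often designed to be passive, in the expectation that this brings robustness. We determine what passivity costs when pushes are sustained and contact forces are constrained. The main tool is a converse to energy shaping: every causal, passive response with bounded displacement determines a convex potential, whatever memory, switching logic, or energy tank the controller contains.

For a regular, strictly feasible stance with all joints actuated, this gives the exact infimal precision with which the whole-body model can passively simulate a slow template under slow pushes. Static energy shaping approaches this optimum. On level ground, with pushes ranging over a ball, a passive robot that stays upright while tracking a periodic constant-height gait does no better than a rigid statue on the time-averaged support polygon. Finally, no controller keeps a biped with two point feet upright on level ground, with bounded position and momentum, while remaining passive for small forces at its center of mass and feet. This holds even if the biped may step and hop.

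## I. Introduction

Template models such as the Linear Inverted Pendulum (LIP) [4] let a legged robot plan the motion of its center of mass (CoM) without reasoning about every joint. A whole-body controller must then follow the plan using forces that the ground can supply. Approximate simulation [3] formalizes this requirement, and was applied to legged robots in [2].

Kurtz, Wensing, and Lin [1] showed that one energy shaping interface provides both robust approximate simulation and passivity. Their theorem treats the total generalized force as a free input and leaves the contact constraints to a quadratic program. They also note that its precision is hard to compute in advance. This raises a basic question: once contact constraints are included, which precision can a passive controller achieve, and against which pushes?

The question concerns more than one design. Passivity guides many balancing and walking controllers [5]–[7], and energy tanks are used to make arbitrary control laws passive. The survey [8] asks for which tasks passivity is a sensible requirement.

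Existing results mostly give sufficient conditions. Feedback derived from a potential is known to preserve passivity, from [9] to the recent work [10]. In the converse direction, a stable, strictly proper, linear negative imaginary system has a positive semidefinite static gain [11]. Nonlinear systems have monotone steady states if they are passive about every equilibrium [12], which is a different hypothesis from ours. Passivity is also known to limit the stiffness that a series elastic actuator can render under cascaded linear control [13]. To our knowledge, no corresponding limit is known for arbitrary controllers of robots with unilateral contacts.

In this letter, we prove four results.

1. A causal, bounded, passive response determines a convex potential. Under every constant push, it can be made to settle near the subdifferential of that potential (Theorem 1).
2. For fixed footholds on any terrain, an optimization over such potentials bounds the precision of every passive controller. Under regularity and strict feasibility assumptions, and for slow pushes and templates, static energy shaping approaches the bound in the whole-body model (Theorem 2).
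3. On level ground with a ball of pushes, the bound is that of a rigid statue, provided the error is below the CoM height. It extends to periodic constant-height walking (Theorem 3).
4. A biped with two point feet cannot passively balance in a bounded region of level ground, however small the pushes at its CoM and feet (Theorem 4).

The physical reason is that a robot resists a large sustained push by leaning into it. It then moves against the force, and a suitable sequence of pushes can extract energy from it indefinitely. Our results concern sustained pushes, and do not conflict with the brief-push experiments of [1].

Section II gives definitions. Section III contains the theorems and their proofs, Section IV works out examples, and Section V concludes.

## II. Background

Let $W\subset\mathbb R^d$ be bounded, open, and convex, with $0\in W$. A *push* is a right-continuous, piecewise continuous signal $f:[0,\infty)\to W$ with $f(0)=0$.

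**Definition 1 (Slow pushes).** A push is *$\rho$-slow* if $|f(t)-f(s)|\le\rho(1+|t-s|)$ for all $s,t$. It is a *$\rho$-staircase* if it is piecewise constant with finitely many jumps, each of size at most $\rho$, at times $t_i\ge t_{i-1}+1$, where $t_0=0$.

Every $\rho$-staircase is $\rho$-slow. Our lower bounds use only staircases, so they also apply to controllers that tolerate faster pushes.

Write $c$ for the robot's CoM and $y$ for the template output. We use robust approximate simulation in the following trajectory form.

**Definition 2 (Precision and passivity).** An *interface* assigns a motion on $[0,\infty)$ to each template trajectory and push. It is causal: pushes that agree on $[0,t)$ give configurations that agree on $[0,t]$.

It *achieves precision $\epsilon$* if, for some $\rho>0$, every admissible $y$ and every $\rho$-slow push give a motion that obeys the contact constraints, has bounded momentum, and satisfies $|c-y|\le\epsilon$ at all times.

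It is *passive along $y$* if there is a finite $E$ such that, for all these pushes and all $t$,

$$\int_0^t f\cdot d(c-y)\ \ge\ -E. \tag{1}$$

For constant $y$, inequality (1) follows from passivity of the map from external forces to generalized velocities, as in [1, Cor. 1]. For moving $y$, it expresses passivity of the tracking error, as in PD+ control [19]. An energy tank with a finite charge and no outside supply only changes $E$. Interfaces may be dynamic, discontinuous, or time-varying, and may measure the push.

We use two facts about a Lipschitz convex function $\phi$ on $W$.

- **(F1)** The subdifferential $\partial\phi(w)$ is the closed convex hull of the limits of $\nabla\phi(v)$, as $v\to w$ through points of differentiability [15, Thm. 25.6].
- **(F2)** For almost every $w$, $\phi$ is differentiable at $w$ and there is a matrix $\Gamma\succeq0$ with $\nabla\phi(v)=\nabla\phi(w)+\Gamma(v-w)+o(|v-w|)$ at points of differentiability $v$. This is Alexandrov's theorem [16, Thm. 13.51].

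## III. Main Results

### A. Model Hierarchy

The whole-body model $\Sigma_1$ is a floating-base mechanism of mass $m$:

$$M\ddot q+C\dot q+\tau_g=S^T\tau+J_c^T\lambda+J^Tf. \tag{2}$$

Here $S$ selects the joints, $J$ is the CoM Jacobian, and $J_c$ is the contact Jacobian. The contact forces $\lambda=(\lambda_j)$ act at points $p_j$ and lie in closed convex friction cones with nonempty interior. We call $F=f-mge_3$ the *load*.

Every motion of $\Sigma_1$ obeys the centroidal model

$$m\,d\dot c=F\,dt+\sum_j d\Lambda_j,\qquad dL=\sum_j(p_j-c)\times d\Lambda_j, \tag{3}$$

where $L$ is the angular momentum about the CoM. The contact impulses $d\Lambda_j$ are measures with values in the friction cones, so impacts are allowed. Bounded momentum means that $\dot c$ and $L$ are bounded along each motion. Our lower bounds for legged robots use only this momentum balance, and hence hold for every mechanical design.

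We consider two templates:

- The CoM model $\Sigma_2$ is $\dot y=u_2$, with $y$ confined to a compact set $Y$ and $|u_2|\le\rho$.
- The walking template $\Sigma_3$ is a periodic constant-height gait, such as a periodic LIP trajectory. It is specified in Section III-D.

### B. Energy Shaping Is Necessary

The first result applies to any causal response and needs no state-space model.

**Theorem 1.** *Let $f\mapsto x_f$ be a causal map from $\rho$-staircases in $W$ to continuous curves in $\mathbb R^d$. Suppose that $|x_f(t)|\le R$ and $\int_0^t f\cdot dx_f\ge-E$ for all $f$ and $t$.*

*Then there is a Lipschitz convex function $\phi:W\to\mathbb R$ with the following property. For every $w\in W$ and $\eta>0$, some staircase $f$ with final value $w$ satisfies*

$$\operatorname{dist}\big(x_f(t),\partial\phi(w)\big)\le\eta\quad\text{for all large }t. \tag{4}$$

A spring with convex potential energy $U$ rests where $w\in\partial U(x)$. Equivalently, $x\in\partial\phi(w)$ for the Legendre transform $\phi$ of $U$. The theorem says that every passive response settles like such a spring once its spare energy has been drained.

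*Proof.* For a staircase with jumps $\Delta_i$ at times $t_i$, set $A(f)=\sum_i x_f(t_i)\cdot\Delta_i$. After the last jump, summation by parts gives

$$\int_0^t f\cdot dx_f=f(t)\cdot x_f(t)-A(f). \tag{5}$$

Hence $A(f)\le E+R\sup_W|w|$. Every point of $W$ is the final value of some staircase, so

$$\phi(w)=\sup\{A(f): f\text{ has final value }w\}$$

is finite.

Fix $w$ and a maximizing sequence $f^k$. Let $s_k$ be any time at least one unit after the last jump of $f^k$. If $v\in W$ and $|v-w|\le\rho$, we may append a jump to $v$ at time $s_k$. By causality,

$$\phi(v)\ge A(f^k)+x_{f^k}(s_k)\cdot(v-w).$$

Therefore every limit point $e$ of $x_{f^k}(s_k)$ satisfies $|e|\le R$ and

$$\phi(v)\ge\phi(w)+e\cdot(v-w)\quad\text{for } v\in W,\ |v-w|\le\rho. \tag{6}$$

Such an $e$ exists for each $w$. Thus, on every convex subset of $W$ of diameter at most $\rho$, the function $\phi$ is a supremum of $R$-Lipschitz affine functions. It is locally convex and locally $R$-Lipschitz, and so has both properties on $W$. Inequality (6) then means that $e\in\partial\phi(w)$.

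If no $f^k$ satisfied (4), we could choose each $s_k$ with $\operatorname{dist}(x_{f^k}(s_k),\partial\phi(w))>\eta$. No limit point would lie in $\partial\phi(w)$, a contradiction. ∎

**Remark 1.** The definition of $\phi$ combines Willems' variational storage functions [17] with Rockafellar's potential for a cyclically monotone relation [15, Thm. 24.8]. A related principle derives convex cost functions from the absence of arbitrage in market making [18]. Here the response need not be path independent, and it is not assumed to converge under constant inputs.

### C. Optimal Passive Whole-Body Control

Fix finitely many footholds $p_j$ on arbitrary terrain. Let $\mathcal C$ be the closure of the cone of contact wrenches $\sum_j(\lambda_j,\,p_j\times\lambda_j)$, and define

$$\omega(f,c)=-(F,\ c\times F),\qquad K(f)=\{c:\omega(f,c)\in\mathcal C\}.$$

The set $K(f)$ is the usual static equilibrium region, and is closed and convex. A *balancing potential* is a Lipschitz convex function $\phi$ on $W$ with $\partial\phi(f)\subseteq K(f)$ for every $f\in W$. With $\inf\emptyset=\infty$, set

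$$\epsilon_p=\sup_{y\in Y}\ \inf_{\phi}\ \sup_{c\in\partial\phi(W)}|c-y|,\qquad \epsilon_a=\sup_{y\in Y}\ \sup_{f\in W}\ \operatorname{dist}(y,K(f)), \tag{7}$$

where $\phi$ ranges over balancing potentials.

Two assumptions are needed for the constructive part.

- **(A1) Strict feasibility.** For some balancing potential $\phi_0$, the wrenches $\omega(f,c)$ with $c\in\partial\phi_0(f)$ stay a fixed positive distance from the complement of $\mathcal C$.
- **(A2) Regular stance.** All joints are actuated, without saturation. On some open set of configurations, $J_c$ has constant rank, and the configurations with all contacts closed have smooth coordinates $\theta=(c,s)$. Their domain contains $(c,0)$ whenever $\operatorname{dist}(c,Y)\le\epsilon$.

As in [1], a motion with fixed contacts is admissible if (2) holds for some forces in the friction cones.

**Theorem 2.** *Consider interfaces from $\Sigma_2$ to $\Sigma_1$ that use only the footholds $p_j$. Call such an interface passive if it is passive along every constant $y$.*

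*(a) Every achieved precision satisfies $\epsilon\ge\epsilon_a$. If the interface is passive, then $\epsilon\ge\epsilon_p$.*

*(b) Assume (A1) and (A2). If $\epsilon>\epsilon_a$, some interface achieves precision $\epsilon$. If $\epsilon>\epsilon_p$, a smooth, static, passive energy shaping interface achieves it.*

Under these assumptions, memory, switching, force sensing, and energy tanks cannot improve on the infimal precision of potential energy shaping.

*Proof of (a).* Hold $y$ constant. The momentum $(m\dot c,\ L+c\times m\dot c)$ about the origin is bounded. Under an eventually constant push $f$, integrate (3) and divide by the elapsed time. Since $\omega$ is affine in $c$, every limit point of the time averages of $c$ lies in $K(f)$. It also lies within $\epsilon$ of $y$, which gives $\epsilon\ge\epsilon_a$.

If the interface is passive, apply Theorem 1 with $x_f=c$. At a point of differentiability, (4) and the averaging argument give $\nabla\phi(f)\in K(f)$ and $|\nabla\phi(f)-y|\le\epsilon$. These conditions are closed in $(f,c)$ and convex in $c$. By (F1) they hold for all subgradients, so $\epsilon\ge\epsilon_p$.

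*Proof of (b).* **Step 1: A smooth family of equilibria.** We construct a smooth map $c^*(f,y)$ near $\overline W\times Y$ such that

$$\omega(f,c^*)\in\operatorname{int}\mathcal C,\qquad |c^*-y|<\epsilon. \tag{8}$$

Suppose first that $\epsilon>\epsilon_a$. For each $(f,y)\in\overline W\times Y$, taking limits gives a point of $K(f)$ within $\epsilon_a$ of $y$. Assumption (A1) likewise gives a point whose wrench is interior to $\mathcal C$. A suitable convex combination satisfies (8), also for nearby $(f,y)$. Since (8) is convex in $c^*$, a partition of unity produces the map.

If $\epsilon>\epsilon_p$, we choose $c^*$ to be a gradient. Fix $y$ and a balancing potential whose error in (7) is below $\epsilon$. Mix it with a small fraction of $\phi_0$. The result $\phi$ has a uniform wrench margin, and its error is still below $\epsilon$. For a smooth probability density $k$ with compact support in $W$, let

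$$\tilde\phi(f)=\frac1{1-\nu}\int\phi\big((1-\nu)f+\nu v\big)k(v)\,dv+\frac\nu2|f|^2 .$$

This function is smooth near $\overline W$ and has a positive definite Hessian. Up to $O(\nu)$, its gradient is an average of gradients of $\phi$ at points within $O(\nu)$ of $f$. For small $\nu>0$ it therefore satisfies (8), also for nearby $y$.

A partition of unity in $y$ gives a smooth family $\phi_y$ of such functions. Put $c^*=\nabla\phi_y(f)$. The Legendre transform $U(c,y)$ of $\phi_y$ is smooth near the points $(c^*,y)$. Its Hessian in $c$ is positive definite, and $\nabla_cU(\cdot,y)$ inverts $c^*(\cdot,y)$.

**Step 2: The interface.** Each wrench in $\operatorname{int}\mathcal C$ is produced by forces interior to the friction cones [15, Thms. 6.3, 6.6]. Local affine choices and a partition of unity give a smooth choice $\lambda^\circ$ of these forces. Evaluate it at $\omega(w,c)$, where $w$ is an estimate of the push, and consider

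$$\tau_g=S^T\tau^\circ+J_c^T\lambda^\circ+J^Tw. \tag{9}$$

The base rows hold by wrench balance. The joint rows define a smooth torque $\tau^\circ(\theta,w)$.

Let $Q=\partial q/\partial\theta$ and $B=Q^TS^T$. Since $\mathcal C$ has nonempty interior, the footholds are not collinear. A velocity in $\ker S\cap\ker J_c$ is a rigid motion fixing all footholds, and so vanishes. Thus $B$ is onto and has a smooth right inverse $B^+$.

For $\kappa>0$ and $K_D\succ0$, apply

$$\tau=\tau^\circ(\theta,w)-B^+\big[\kappa(\theta-\theta^*)+K_D\dot\theta\big],\qquad \theta^*=(c^*(w,y),0). \tag{10}$$

Multiply (2) and (9) by $Q^T$, using $J_cQ=0$ and $JQ=[I\ \ 0]$. With the reduced inertia and Coriolis matrices $\bar M,\bar C$, this gives

$$\bar M\ddot\theta+\bar C\dot\theta+K_D\dot\theta+\kappa(\theta-\theta^*)=(f-w,\,0). \tag{11}$$

For the general interface, let $\dot w=f-w$. A momentum observer [20] realizes this without measuring $f$.

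For the passive interface, let $w=\nabla_cU(c,y)$. Then $\theta-\theta^*=(0,s)$, and the energy

$$H=\tfrac12\dot\theta^T\bar M\dot\theta+U(c,y)+\tfrac\kappa2|s|^2$$

satisfies

$$\dot H=f\cdot\dot c+\nabla_yU\cdot u_2-\dot\theta^TK_D\dot\theta. \tag{12}$$

**Step 3: Tracking.** For frozen $(f,y)$, both closed loops have an equilibrium $\chi^*(f,y)$ with $w=f$ and $\theta=(c^*(f,y),0)$. Its linearization is a fully damped mechanical system with positive definite stiffness, in cascade with a stable filter in the observer case. Its matrix $\mathcal A$ is therefore Hurwitz. Let $\Pi(f,y)\succ0$ be the smooth solution of $\mathcal A^T\Pi+\Pi\mathcal A=-I$.

We use the standard argument for slowly varying systems [21]. Extend $f$ by zero to negative times, and let $\bar f(t)=\int_{t-1}^tf$. This signal lies in $\overline W$, is $2\rho$-Lipschitz, and satisfies $|f-\bar f|\le2\rho$.

Let $\zeta$ be the closed-loop state minus $\chi^*(\bar f,y)$, and put $\mathcal V=\zeta^T\Pi(\bar f,y)\zeta$. By compactness, for small $\zeta$ and $\rho$,

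$$\dot{\mathcal V}\le-|\zeta|^2+C_1\big(|\zeta|^3+\rho|\zeta|\big).$$

Starting from $\zeta(0)=0$, we obtain $|\zeta(t)|=O(\rho)$ uniformly in time. By (8), precision $\epsilon$ holds for small $\rho$. In the passive case $H$ remains bounded, so (12) gives (1) when $u_2=0$.

**Step 4: Contact forces.** Along (11), the vector

$$\mathcal R=M\ddot q+C\dot q+\tau_g-S^T\tau-J^Tf-J_c^T\lambda^\circ$$

is annihilated by $Q^T$, so it lies in the range of $J_c^T$. It is a smooth function of the state, $f$, and $y$, and vanishes at the equilibria. Hence $\mathcal R=O(\rho)$. The forces $\lambda=\lambda^\circ+(J_c^T)^+\mathcal R$ satisfy (2), and they lie in the friction cones for small $\rho$. ∎

**Remark 2.** The passive version of (10) is passive for arbitrary external torques as long as the contacts hold and the state stays in its domain. In (12), one replaces $f\cdot\dot c$ by $\dot q^T\tau_{ext}$.

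### D. Level Ground: The Statue Bound

We now solve the optimization over potentials on level ground, and extend the bound to walking. The ground is at height zero and has friction coefficient $\mu<\infty$. Subscripts $h$ and $z$ denote horizontal and vertical parts. Let

$$W=\{f:|f|<r\},\qquad r=mg\sin\gamma,\qquad 0<\gamma<\pi/2 .$$

The loads then have $N=-F_z>0$ and $|F_h|/N<\tan\gamma$.

The template $\Sigma_3$ is a curve $y=(y_h(t),z)$ at constant height $z>0$. Its velocity is continuous, piecewise $C^1$, and $T$-periodic. At time $t$, contacts are allowed anywhere in a nonempty convex polygon $P(t)$, which may be a point or a segment. These polygons are piecewise constant, and $P(t)-y_h(t)$ is $T$-periodic. Standing is the case where $y$ and $P$ are constant.

The *time-averaged support polygon* is

$$\bar P=\Big\{\frac1T\int_0^T\big(p(t)-y_h(t)\big)\,dt\ :\ p(t)\in P(t)\Big\}.$$

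For a horizontal unit vector $n$, its support function $\bar\sigma_n$ is the mean of $\sigma_n(t)=\max_{p\in P(t)}n\cdot(p-y_h(t))$.

A rigid statue on $\bar P$ resists tipping under every push in $W$ when its CoM lies in

$$\mathcal S=\{x: x_z\ge0,\ \bar P\text{ contains the closed disk of radius }x_z\tan\gamma\text{ about }x_h\}.$$

This is a robust equilibrium region in the sense of [14]. Put $\epsilon_s=\operatorname{dist}(ze_3,\mathcal S)$.

**Theorem 3.** *(a) If an interface is passive along $\Sigma_3$ and achieves precision $\epsilon<z$, then $\epsilon\ge\epsilon_s$.*

*(b) For standing, suppose that $P$ is the convex hull of the footholds and has nonempty interior, and that $\tan\gamma<\mu$. Then the whole-body model passively achieves every $\epsilon>\epsilon_s$ for which (A2) holds.*

*(c) For walking, suppose that every $P(t)$ has nonempty interior. For every $\epsilon>\epsilon_s$ and all sufficiently large $\mu$, the centroidal model (3), with contact forces as inputs, passively achieves precision $\epsilon$.*

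Part (a) allows the robot to crouch in response to the push, bounce, and swing its limbs. None of these improves on the best statue.

The proof needs two lemmas. Write $x=c-(y_h,0)$, $\ell=e_3\times L$, and $\Lambda=\sum_j\Lambda_j$. For horizontal $n$, equation (3) gives

$$n\cdot d\ell=\sum_j n\cdot(p_j-c)\,d\Lambda_{jz}+c_z\,n\cdot d\Lambda. \tag{13}$$

**Lemma 1.** *Fix $f\in W$ and $e\in\mathbb R^3$. Suppose that, for every $\eta>0$, some motion with bounded momentum has constant push $f$ and $|x-e|\le\eta$ for all large $t$. Then $e_h+e_zF_h/N\in\bar P$.*

*Proof.* Fix $n$ and a smooth $T$-periodic function $\tilde\sigma\ge\sigma_n$. Integrate over a time interval on which the hypothesis holds, and let its length grow.

The time average of $d\Lambda$ tends to $-F$, and $|d\Lambda_h|\le\mu\,d\Lambda_z$. Also, $n\cdot(p_j-c)\le\tilde\sigma-n\cdot e+\eta$. Since $d\Lambda_z=N\,dt+m\,d\dot c_z$, two integrations by parts give

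$$\int\tilde\sigma\,d\Lambda_z=N\int\tilde\sigma\,dt+m\int\ddot{\tilde\sigma}\,(c_z-e_z)\,dt+O(1).$$

Averaging (13), whose left side has mean zero, therefore yields

$$0\le N\big(\operatorname{mean}\tilde\sigma-n\cdot e\big)-e_z\,n\cdot F+\eta\big(N+\mu N+m\|\ddot{\tilde\sigma}\|_\infty\big).$$

Let $\eta\to0$, and then let the mean of $\tilde\sigma$ decrease to $\bar\sigma_n$. We obtain $n\cdot(e_h+e_zF_h/N)\le\bar\sigma_n$ for every $n$. ∎

The next lemma is the geometric core of the argument. It shows that a convex potential moves the load's line of action over every point that a statue's would reach. We regard $\phi$ as a function of $F$, and write $F_0=-mge_3$.

**Lemma 2.** *Let $\phi$ be convex on $\{|F-F_0|<r\}$, and let $x_0\in\partial\phi(F_0)$. Suppose that $p-x_0$ is nonzero and makes an angle $\alpha<\gamma$ with $F_0$. Then $p=e+\nu F$ for some $F$ in this ball, some $e\in\partial\phi(F)$, and some $\nu>0$.*

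*Proof.* Set $\psi(F)=\phi(F)-p\cdot F$ and choose $r'$ with $mg\sin\alpha<r'<r$. Let $F^*$ be the point nearest the origin in the compact convex set

$$D=\{F:|F-F_0|\le r',\ \psi(F)\le\psi(F_0)\}.$$

Because $x_0-p\in\partial\psi(F_0)$, every $F\in D$ satisfies $(p-x_0)\cdot F\ge(p-x_0)\cdot F_0$. Hence $|F^*|\ge mg\cos\alpha>0$.

Because $F_0\in D$, we also have $F^*\cdot(F_0-F^*)\ge0$. Thus

$$|F_0-F^*|^2\le|F_0|^2-|F^*|^2\le(mg\sin\alpha)^2<r'^2,$$

so the ball constraint is inactive at $F^*$.

The remaining constraint needs a strictly feasible point. If $0\in\partial\psi(F_0)$, none exists, and we treat this case separately below. Otherwise $F_0$ does not minimize $\psi$, and Slater's condition holds. The Karush–Kuhn–Tucker conditions give

$$F^*+\beta(e-p)=0$$

with $\beta\ge0$ and $e\in\partial\phi(F^*)$. Since $F^*\ne0$, we have $\beta>0$, and we take $\nu=1/\beta$.

It remains to consider $0\in\partial\psi(F_0)$, that is, $p\in\partial\phi(F_0)$. In this case the representation holds with $F=F_0$, $e=p$, and $\nu=0$ only. **The strict inequality $\nu>0$ in the statement therefore requires the additional hypothesis $p\notin\partial\phi(F_0)$; without it, the conclusion is $\nu\ge0$.** Only $\nu\ge0$ is used below. ∎

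*Proof of Theorem 3.* (a) Apply Theorem 1 to $x$, which differs from $c-y$ by a constant. By Lemma 1 and (F1), every $e\in\partial\phi(f)$ satisfies

$$|e-ze_3|\le\epsilon,\qquad e_h+e_zF_h/N\in\bar P. \tag{14}$$

Take a subgradient $x_0$ at zero push. Then $x_{0z}\ge z-\epsilon>0$.

Let $p$ be a ground point with $|p_h-x_{0h}|<x_{0z}\tan\gamma$. Lemma 2 gives $p=e+\nu F$. Its vertical component forces $\nu=e_z/N$, so (14) gives $p_h\in\bar P$. Since $\bar P$ is closed, $x_0\in\mathcal S$. Therefore $\epsilon\ge|x_0-ze_3|\ge\epsilon_s$.

(b) Place the origin below $y$. Every load lies strictly within the friction angle, so contact forces parallel to $-F$ balance it whenever its line of action meets $P$. Thus $f\mapsto x_0\cdot f$ is a balancing potential for each $x_0\in\mathcal S$, and $\epsilon_p\le\epsilon_s$ for $Y=\{y\}$.

For a ground point $x_0$ interior to $P$, every foothold can take a fixed positive share of the load. This verifies (A1), and Theorem 2 applies.

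(c) The convex set $\mathcal S$ has nonempty interior. Choose $x^\circ\in\operatorname{int}\mathcal S$ with $|x^\circ-ze_3|<\epsilon$. For some $\delta>0$ and all $n$,

$$\bar\sigma_n-n\cdot x^\circ-x^\circ_z\tan\gamma\ge\delta .$$

Start at $x=x^\circ$ with $\dot x=0$. Apply the total contact force $m\ddot y+mge_3-w$, where $w=\kappa(x-x^\circ)+\dot x$. The error obeys $m\ddot x+w=f$, which is passive. Taking $\kappa$ large and then $\rho$ small makes $x-x^\circ$ and $w-f$ uniformly as small as we wish.

It remains to bound $L$. We use a rule of the type introduced by Blackwell [22]. At the start of each period, choose $n$ with $\ell=-|\ell|n$. During that period, assign a fraction $1-\beta$ of the total force to a vertex of $P(t)$ that maximizes $n\cdot p$. Share the rest equally among all vertices.

Let $F$ be the load at the start of the period. By (13), and since $\ddot y$ has mean zero, the mean of $n\cdot\dot\ell$ over the period is

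$$N(\bar\sigma_n-n\cdot x^\circ)-x^\circ_z\,n\cdot F\ \ge\ (mg-r)\delta,$$

up to an error that the choice of $\beta$, $\kappa$, and $\rho$ makes arbitrarily small. The increment over one period therefore satisfies $n\cdot\Delta\ell\ge\delta'>0$ and $|\Delta\ell|\le C_2$. Hence

$$|\ell+\Delta\ell|^2\le|\ell|^2-2\delta'|\ell|+C_2^2,$$

and $\ell$ stays bounded.

Finally, add opposite horizontal forces at two vertices so that $\dot L_z=0$. This changes neither $x$ nor $\ell$. All tangential forces are bounded, and every vertex carries a normal force bounded away from zero. The friction constraints thus hold for large $\mu$. ∎

Prescribed flight phases rule out passive tracking altogether.

**Corollary 1.** *Let $y$ be any template trajectory with periodic velocity, whose schedule forbids contact during a fixed interval of each period. No interface that is passive along $y$ achieves a finite precision, however small $W$ is.*

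*Proof.* Apply Theorem 1 to $c-y$, and let $[t-h,t+h]$ lie in a flight phase. Under a constant load, the second difference of $c-y$ on this interval is

$$h^2F/m-\big(y(t+h)-2y(t)+y(t-h)\big).$$

This is the same in every period. At each point of differentiability of $\phi$, (4) bounds its norm by $4\eta$ for every $\eta$. It must vanish for almost every $f\in W$, which is impossible. ∎

### E. Point Feet and Underactuation

The preceding results restrict where the robot may step. For point feet, free stepping does not remove the obstruction.

Consider a robot that can touch level ground, with $\mu<\infty$, only at two material points $p_1,p_2$. Let $x=(c,p_1,p_2)$, and let the push $w=(f,f_1,f_2)\in W\subset\mathbb R^9$ act at these three points. The forces $f_j$ and their moments are added to (3). The work done on the robot is $\int w\cdot dx$.

**Theorem 4.** *For any $W$, $\rho>0$, and $z_->0$, no causal controller achieves all of the following for all $\rho$-staircases:*

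1. *$x$ is uniformly bounded, and $c_z\ge z_-$;*
2. *each motion has bounded momentum;*
3. *$\int_0^t w\cdot dx$ is uniformly bounded below.*

The proof uses a differential consequence of convexity.

**Lemma 3.** *Let $\phi$ be Lipschitz and convex, and let $b(w,x)$ be continuously differentiable. If $b(w,\nabla\phi(w))=0$ on a measurable set $Z$, then $\nabla_wb\cdot\nabla_xb\le0$ at $(w,\nabla\phi(w))$ for almost every $w\in Z$.*

*Proof.* Take a density point $w\in Z$ at which (F2) holds. For $v\in Z$,

$$(\nabla_wb+\Gamma\nabla_xb)\cdot(v-w)=o(|v-w|).$$

Density forces $\nabla_wb=-\Gamma\nabla_xb$. The claim follows from $\Gamma\succeq0$. ∎

*Proof of Theorem 4.* Suppose that such a controller exists. Restrict the pushes to a ball whose radius is small in terms of $mg$, $z_-$, and the bound on $x$. Apply Theorem 1.

At a point of differentiability, write $\nabla\phi(w)=(c,p_1,p_2)$. At least one $p_j$ is on the ground, since otherwise (4) would give permanent free fall. Relabel so that $p_1$ is on the ground, and put $u=c-p_1$ and $d=p_2-p_1$.

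Consider a fixed axis through all the grounded $p_j$. In the motion given by (4), with $\eta$ small, the contact impulses eventually act within $\eta$ of this axis. Their time-averaged magnitude is bounded independently of $\eta$, by friction and vertical momentum balance. Angular momentum about the axis is bounded. Averaging and letting $\eta\to0$ shows that gravity and the pushes have zero total moment $b$ about the axis.

*Case 1: $p_2$ is grounded and $d\ne0$.* The axis has the horizontal direction $d$, and $b=F\cdot(d\times u)$. Writing $\perp$ for the component orthogonal to the axis,

$$\nabla_wb\cdot\nabla_xb=(d\times u)\cdot(F\times d)=|d|^2\big(mg\,c_z-u_\perp\cdot f\big)>0 .$$

*Case 2: $p_2$ is raised or $d=0$.* Take the axis through $p_1$ in the horizontal direction $e_1$. Then $b=F\cdot(e_1\times u)+f_2\cdot(e_1\times d)$, and

$$\nabla_wb\cdot\nabla_xb=mg\,c_z-u_\perp\cdot f-d_\perp\cdot f_2>0 .$$

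These cases and their relabelings are finitely many measurable sets that cover almost every $w$. One has positive measure, contradicting Lemma 3. ∎

The same argument applies to other balancing machines.

**Corollary 2.** *Consider a smooth mechanical system $M\ddot q+C\dot q+\nabla V=G(q)\tau+w$. Let $\xi$ be a smooth vector field with $\xi^TG=0$, and suppose that $\xi\cdot\nabla(\xi\cdot\nabla V)<0$ on a compact set $\mathcal Q\subset\mathbb R^d$. For any $W$ and $\rho$, no causal controller that is passive from $w$ to $\dot q$ keeps $q\in\mathcal Q$, with uniformly bounded velocities and torques, under all $\rho$-staircases.*

*Proof.* Shrink $W$ and apply Theorem 1 to $q$. Accelerations are uniformly bounded. So if $|q-\nabla\phi(w)|\le\eta$ for all large $t$, Taylor's formula gives $|\dot q|^2=O(\eta)$ there. Along the motion,

$$\tfrac d{dt}(\xi^TM\dot q)=b(w,q)+O(|\dot q|^2),\qquad b=\xi\cdot(w-\nabla V).$$

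Averaging gives $b(w,\nabla\phi(w))=0$ almost everywhere. But

$$\nabla_wb\cdot\nabla_qb=-\xi\cdot\nabla(\xi\cdot\nabla V)+O(|w|)>0,$$

contradicting Lemma 3. ∎

**Remark 3.** Corollary 2 covers the cart-pole and the Acrobot near their upright positions. Designs that shape kinetic energy can stabilize such systems, but they cannot be passive at the physical port $(w,\dot q)$.

## IV. Analytical Examples

**Standing.** Let $P=[-a,a]\times[-a',a']$ and $y=ze_3$, with $a<z\tan\gamma\le a'$ and $\tan\gamma<\mu$. The set $\mathcal S$ has maximal height $a\cot\gamma$, attained above the origin. Hence

$$\epsilon_s=z-a\cot\gamma .$$

To compute $\epsilon_a$, let $v=F_h/N$. The constraint $|c_1+c_zv_1|\le a$ lies at distance $(z|v_1|-a)_+/\sqrt{1+v_1^2}$ from $y$. Its nearest point has $c_2=0$ and $0<c_z\le z$, so it also satisfies the constraint in the second direction. Taking the supremum over $|v_1|<\tan\gamma$ gives

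$$\epsilon_a=z\sin\gamma-a\cos\gamma,\qquad\text{and so}\qquad \frac{\epsilon_s}{\epsilon_a}=\frac{mg}{r}. \tag{15}$$

Under (A2), these are the infimal precisions with and without passivity. Passivity thus costs exactly the ratio of the robot's weight to the push.

For $z=1$ m, $a=0.1$ m, $a'=0.2$ m, and $r=0.15\,mg$, an unrestricted controller needs an error of about 5.1 cm. Every passive controller needs about 34 cm.

**Walking.** Consider straight walking with feet of half-width $a$, centered at lateral offsets $\pm d$. Suppose that a fraction $\beta$ of the time is spent in double support. Then $\bar P$ has width $2(a+\beta d)$. By Theorem 3, passive precision $\epsilon<z$ requires

$$\tan\gamma\le\frac{a+\beta d}{z-\epsilon}.$$

For $a=0.05$ m, $d=0.15$ m, $\beta=0.2$, $z=1$ m, and $\epsilon=0.2$ m, the push radius must be below 10% of the robot's weight.

**Draining an energy tank.** The loss of passivity can also be exhibited by an explicit experiment. Let a robot stand within the strip $|n\cdot p|\le a$. Apply horizontal staircase pushes $vn$ with $|v|\le r$, in steps of a size $\delta$ that divides $r$. Suppose that the controller keeps $c$ uniformly bounded, momentum bounded, and $c_z\ge z_-$. Suppose also that it beats the statue, so that we can choose

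$$0<k<\frac{z_-}{mg}-\frac ar .$$

At each step, change $v$ in the direction of the sign of $n\cdot c+kv$, breaking ties arbitrarily. At $v=\pm r$, first wait until this sign points inward. The wait ends: at $v=r$, the averaging argument of Theorem 2(a) bounds the limiting mean of $n\cdot c$ by $a-z_-r/(mg)<-kr$, and the other endpoint is symmetric.

After $j$ steps with values $v_i$,

$$A(f)\ge-k\sum_{i=1}^j v_{i-1}(v_i-v_{i-1})=\frac k2\big(j\delta^2-v_j^2\big).$$

By (5), the robot has done at least $jk\delta^2/2-O(1)$ units of work on its surroundings. Any finite tank is exhausted after finitely many steps.

## V. Conclusion

We showed that a bounded, causal, passive response determines a convex potential, and that this potential limits the sustained pushes a legged robot can withstand. For regular, strictly feasible stances and slow signals, the limit is exact in the whole-body model and is approached by static energy shaping. On level ground with a ball of pushes, it equals the limit of a rigid statue.

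Two questions remain open. The walking bound holds for every robot, but we proved it sharp only for the centroidal model with enough friction. Our lower bounds also apply when fast pushes are allowed, but our matching controllers require slow ones.
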